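# On the Randomness Needed for Secrecy in the Cognitive Interference Channel with Channel State

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many private random bits a cognitive transmitter needs to hide its message from the primary receiver, when it knows the primary message and, non-causally, an i.i.d. state $S$. Alphabets are finite and secrecy is measured by the equivocation rate. We first show that state entropy replaces private randomness bit for bit. Consequently, randomness of rate $\rho=\max[I(X_2,S;Y_1|X_1)-H(S)]^+$ achieves the entire capacity-equivocation region of every channel. For every connected primary link, no smaller rate suffices for all cognitive links, where these may have an extra input that the primary receiver does not see. When the cognitive receiver knows the state and decodes both messages, we determine the capacity-equivocation region in single-letter form for every channel and every randomness rate, including zero.

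## I. INTRODUCTION

Channels with a state known at the transmitter go back to Shannon [1] and to Gel'fand and Pinsker [2]. Secrecy over noisy channels goes back to Wyner [3] and to Csiszár and Körner [4], whose encoders use private randomness to confuse the eavesdropper.

Chen and Vinck combined the two models [5]. Chia and El Gamal used a state known at both legitimate terminals as a key, and found the secrecy capacity when the legitimate receiver is less noisy [6]. Goldfeld, Cuff and Permuter improved the non-causal lower bound by superposition coding [7]. In these works randomness is free.

The cognitive interference channel was studied with state in [8] and with a confidential message in [9]. Duan and Liang found its capacity region without secrecy when the cognitive receiver knows the state and decodes both messages [10], using a technique of Lapidoth and Wang [11]. Bafghi and Seyfe considered state and secrecy together [12], and state information at the cognitive receiver was added in [13]. The last two papers give inner and outer bounds.

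Limited randomness has been studied for channels without state. Bloch and Kliewer treated the wiretap channel [14]. Watanabe and Oohama found the optimal tradeoff for the cognitive interference channel [15], and theirs is the closest result to ours.

Our question comes from a feature of [12]. Its cognitive encoder is defined as a deterministic function of the messages and the state, while its coding scheme tosses coins. Can the state do the work of the coins? The state is a doubtful source of randomness, since it also drives the channel, the codeword must be matched to it, and the eavesdropper observes it in part. To our knowledge, this question has not been studied.

We show that the state is worth exactly $H(S)$ coins per channel use (Theorem 1). For a cognitive receiver that knows the state and decodes both messages, we find the capacity region at every coin rate (Theorem 2). This contains the problems solved in [9] and, for an informed receiver, in [10], as well as the equivocation form of the problem in [15]. For the model of [12] itself, we give a coin rate that always suffices, and show that it is the exact worst case for connected primary links (Theorem 3).

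Section II describes the model, Section III states the results, and Section IV concludes. The longer proofs are in the Appendices.

## II. CHANNEL MODEL

The channel $P_{Y_1,Y_2|X_1,X_2,S}$ is memoryless and has finite alphabets. The state is i.i.d. with a law $P_S$ of full support. Logarithms are binary.

The messages $W_1,W_2$ and the private coins $D$ are uniform bit strings of lengths $\ell_1,\ell_2,\ell_0$, independent of each other and of $S^n$. The encoders are deterministic maps

$$X_1^n=\varphi_1(W_1),\qquad X_2^n=\varphi_2(W_1,W_2,S^n,D).$$

In *Model I*, receiver $t$ decodes $W_t$ from $Y_t^n$, as in [12]. In *Model II*, receiver 2 must also decode $W_1$, as in [9], [10], [15]. Let $P_e$ be the probability that some required estimate is wrong. Receiver 2 is *informed* if $S$ is a function of $Y_2$.

*Definition 1:* For $r\in[0,\infty]$, the region $\mathcal C(r)$ consists of the non-negative triples $(R_1,R_2,R_e)$ such that, for every $\epsilon>0$ and all large $n$, some code with $\ell_0\le nr$ satisfies

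$$|\ell_t/n-R_t|\le\epsilon\ \ (t=1,2),\qquad P_e\le\epsilon,\qquad H(W_2|Y_1^n)\ge n(R_e-\epsilon).\tag{1}$$

This region is closed. The secrecy capacity is $C_s(r)=\max\{R:(0,R,R)\in\mathcal C(r)\}$. The encoders defined in [12] are those with $r=0$.

*Definition 2:* In a *relaxed code*, encoder 2 is an arbitrary stochastic map, and all four terminals know a finite seed $G$ independent of $(W_1,W_2,S^n)$. Its equivocation is $H(W_2|Y_1^n,G)$, and its *exposure* is

$$\Theta=\tfrac1n I(X_2^n,S^n;Y_1^n|W_1,W_2,G).$$

*Definition 3:* The *primary link* is the pair $(P_S,P_{Y_1|X_1,X_2,S})$. We regard it as unchanged if the cognitive input is given an extra component on which $Y_1$ does not depend. For each $x_1$, form a graph on the pairs $(x_2,s)$ by joining two pairs that can produce a common value of $Y_1$. The link is *connected* if all these graphs are connected. Every link with positive transition probabilities is connected.

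## III. MAIN RESULTS: CAPACITY REGION AND RANDOMNESS THRESHOLD

*Theorem 1:* (state entropy replaces coins) In either model, $(R_1,R_2,R_e)\in\mathcal C(r)$ if and only if, for every $\epsilon>0$, there are arbitrarily long relaxed codes that satisfy (1) and

$$\Theta\le H(S)+r+\epsilon.\tag{2}$$

*Proof:* See Appendix A. We fix in advance a hash of the encoder's choices that is nearly independent of the state and, separately, of the eavesdropper's observation. Only the remaining choices need coins.

For a distribution of the form

$$P_SP_{X_1}P_{U,V,X_2|X_1,S}P_{Y_1,Y_2|X_1,X_2,S},\tag{3}$$

define

$$\begin{aligned}
a&=I(U,X_1;Y_1)-I(U,X_1;S), & b&=I(V;Y_2|U,X_1,S),\\
c&=I(U,V;Y_2|X_1,S), & d&=I(U,V,X_1;Y_2|S),\\
\lambda&=I(V;Y_1|U,X_1,S)-H(S|U,X_1,Y_1), & \mu&=I(X_2;Y_1|U,V,X_1,S).
\end{aligned}$$

The quantity $\lambda$ may be negative.

*Theorem 2:* (capacity region) In Model II with an informed receiver 2, for every channel and every $r\in[0,\infty]$, the region $\mathcal C(r)$ is the set of non-negative triples satisfying

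$$R_1\le a,\qquad R_2\le c,\qquad R_1+R_2\le\min\{d,\ a+b\},\tag{4}$$

$$R_e\le R_2,\qquad R_e+\lambda\le\min\{b,\ d-R_1,\ R_2+r-\mu\},\qquad \mu\le r\tag{5}$$

for some distribution (3) with $|\mathcal U|\le|\mathcal X_2||\mathcal S|+5$ and $|\mathcal V|\le|\mathcal X_2|+2$.

*Proof:* See Appendices B and C.

*Corollary 1:* In Theorem 2 with $r=0$, one may take $V=X_2$. Deterministic encoders then achieve $(R_1,R_2,R_2)$ exactly when some such distribution satisfies (4), $R_2\le b-\lambda$, and

$$I(X_2;Y_1|U,X_1,S)\le H(S|U,X_1,Y_1).$$

*Proof:* Here $\mu=0$, and $\lambda+\mu$ does not depend on $V$. Replacing $V$ by $X_2$ therefore preserves $a,\lambda,\mu$, and it does not decrease $b,c,d$. With $R_e=R_2$, (5) requires $\lambda\le0$, which makes its bound involving $d$ redundant. ∎

Model I contains the general broadcast channel, even with an informed receiver. Theorem 2 still covers two cases of it.

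*Corollary 2:* In Model I with an informed receiver 2, (4) and (5) describe all triples of $\mathcal C(r)$ with $R_1=0$. They describe all of $\mathcal C(r)$ if, in each state, the channel from $(X_1,X_2)$ to $Y_2$ is less noisy than the channel to $Y_1$.

*Proof:* See the end of Appendix C.

We now allow receiver 2 to be uninformed. Define

$$\rho=\max_{P_{X_1}P_{X_2|X_1,S}}\big[I(X_2,S;Y_1|X_1)-H(S)\big]^+ .$$

This number depends only on the primary link.

*Theorem 3:* (randomness threshold) Fix a primary link. In either model:

(a) Every channel with this primary link has $\mathcal C(\rho)=\mathcal C(\infty)$.

(b) If the link is connected and $0\le r<\rho$, some channel with this primary link, in the sense of Definition 3, has $C_s(r)<C_s(\infty)$.

(c) If $Y_1$ is a function of $(X_1,X_2,S)$, every channel with this primary link has $\mathcal C(0)=\mathcal C(\infty)$.

*Proof:* See Appendix D.

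Part (c) shows that connectedness cannot be dropped from (b). Parts (a) and (b) answer the question of the Introduction.

*Corollary 3:* For a connected primary link, deterministic encoders are optimal on every channel with that link if and only if $\max I(X_2,S;Y_1|X_1)\le H(S)$.

For example, let $Y_1=X_1\oplus X_2\oplus S\oplus N$, where $S$ and $N$ are independent Bernoulli variables with parameters $q,p\in(0,1)$. Then $\rho=[1-h(p)-h(q)]^+$, where $h$ is the binary entropy.

Finally, knowing the state in advance can itself replace coins. Call encoder 2 *causal* if $X_{2,i}$ depends on the state only through $S^i$.

*Proposition 1:* Let $X_1$ be constant, $S\sim\mathrm{Bernoulli}(3/8)$, and $X_2=(B,J)\in\{0,1\}\times\{1,2,3\}$. Let

$$Y_1=B,\qquad Y_2=(S,B,\min\{J,m(B,S)\}),$$

where $m(0,0)=3$, $m(0,1)=1$ and $m(1,0)=m(1,1)=2$. The secrecy capacity is 2 bits for causal encoders with unlimited coins, and for non-causal encoders without coins. It is strictly smaller for causal encoders without coins.

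*Proof:* For an informed, less noisy receiver and unlimited coins, [6, Th. 3] gives the causal and the non-causal secrecy capacity as

$$\max_{P_{X_2|S}}\min\{I(X_2;Y_2|S)-I(X_2;Y_1|S)+H(S|Y_1),\ I(X_2;Y_2|S)\}.$$

Here the first term is $H(Y_2|Y_1)\le2$. Given $\Pr\{S=1\}=3/8$, equality holds exactly when $Y_2$ is uniform on its eight values. In that case $H(Y_1)=1$, and the second term is $3-h(3/8)>2$. Together with Theorem 3(c), this proves the first claim.

By compactness, there is a $\kappa>0$ such that every input law with this state marginal satisfies

$$H(Y_1)\ge0.98-\kappa\,(2-H(Y_2|Y_1)).\tag{6}$$

For a causal encoder, $S_i$ is independent of the past outputs $Y_1^{i-1}$, so (6) holds conditionally on them. At secret rate $R$, Fano's inequality gives $nR\le\sum_iH(Y_{2,i}|Y_{1,i},Y_1^{i-1})+o(n)$. Without coins, $H(Y_1^n)\le H(Y_1^n|W_2)+o(n)\le nH(S)+o(n)$. Summing (6) gives $h(3/8)\ge0.98-\kappa(2-R)$. Since $h(3/8)<0.96$, we get $R\le2-0.02/\kappa$. ∎

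*Remark 1:* These results qualify both bounds of [12], neither of which is used here. The triple constructed for Theorem 3(b) satisfies the inequalities of [12, Th. 1] with $U$ constant and $V=Y_2$, so that inner bound requires coins in general. The outer bound [12, eq. (15)] would give $R_e\le\log3$ in Proposition 1, so it does not hold in general.

## IV. CONCLUSIONS

A state known non-causally supplies its full entropy toward the randomness that secrecy requires. This gave the exact worst-case coin rate for connected primary links, and the capacity region at every coin rate for an informed cognitive receiver that decodes both messages. We have not determined the threshold for arbitrary disconnected links or a single-letter region for uninformed receivers, and we have not treated strong secrecy.

## APPENDIX A: PROOF OF THEOREM 1

In all Appendices we write $Z=Y_1$ and $Y=Y_2$. The symbol $\delta$ denotes quantities, not always the same, that vanish with the tolerance ($\epsilon$ or $\gamma$). Distances between laws are in total variation. Two laws at distance $\tau$ give conditional entropies of an $\ell$-bit string that differ by $O(\tau\ell+1)$. We also use the leftover hash lemma in the following form; see [16].

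*Lemma 1:* Let $f$ be drawn, independently of $(A,E)$, from a two-universal family with $m$ output bits. Suppose $\Pr\{P_{A|E}(A|E)>2^{-m-\Delta}\}\le\eta$. Then $(f(A),E,f)$ is within $\eta+2^{-\Delta/2}$ of the law in which the first entry is uniform and independent of $(E,f)$.

Necessity of (2) is immediate, since a code with $\ell_0\le nr$ has $n\Theta\le H(S^n,D)\le n(H(S)+r)$.

For sufficiency we use the method of fixing a bin index [17]. Take a relaxed code satisfying (1) and (2) with $n\ge1/\epsilon$. Put

$$B=(W_1,W_2,G),\quad T=(X_2^n,S^n),\quad h_S=H(T|B,S^n),\quad h_Z=H(T|B,Z^n).$$

Since $S^n$ is part of $T$ and is independent of $B$,

$$h_S-h_Z=I(T;Z^n|B)-nH(S)\le n(r+\epsilon).\tag{7}$$

Run $k$ independent copies of the code. Bold letters denote the resulting $k$-tuples, $P$ is their law, and $o(\cdot)$ refers to $k\to\infty$.

### A. Code Generation

1. By Fano's inequality, each message has entropy at most $n\delta$ given $G$ and the output of any receiver that must decode it. Slepian–Wolf coding by random linear maps [18, Ch. 10] gives surjective linear functions $L_t$ of $\mathbf W_t$, of at most $kn\delta$ bits, that let these receivers recover $\mathbf W_t$ with error $o(1)$. Complete $L_t$ to a linear bijection $\mathbf W_t\leftrightarrow(L_t,W_t')$. The new messages are $W_1'$ and $W_2'$.

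2. Let $m=\lfloor k(\min\{h_S,h_Z\}-n\epsilon)^+\rfloor$. By the law of large numbers and Lemma 1, applied twice, some $m$-bit function $F=f(\mathbf B,\mathbf T)$ has both of the following properties. It is within $o(1)$ of being uniform and independent of $(\mathbf B,\mathbf S)$. It is within $o(1)$ of being uniform and independent of $(\mathbf B,\mathbf Z)$. For $m=0$ both are trivial.

The new seed is $G'=(\mathbf G,L_1,L_2,F)$.

### B. Encoding

Encoder 1 acts as before on $(\mathbf W_1,\mathbf G)$. Let $Q$ be the law in which $F$ is exactly uniform and independent of $(\mathbf B,\mathbf S)$, and encoder 2 draws $\mathbf X_2$ from $P(\cdot|\mathbf B,\mathbf S,F)$, defined arbitrarily on null events. By the first property of $F$, the law $Q$ is within $o(1)$ of $P$.

We count the coins needed for this draw. The set

$$\mathcal T=\{\mathbf t:P(\mathbf t|\mathbf B,\mathbf S)\ge2^{-k(h_S+n\epsilon)}\}$$

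has at most $2^{k(h_S+n\epsilon)}$ elements. Let $\mathcal T_F$ be its subset with hash value $F$. Under $Q$, with probability $1-o(1)$, we have $\mathbf T\in\mathcal T_F$ and, by Markov's inequality, $|\mathcal T_F|\le N:=2^{k(h_S+2n\epsilon)-m}$.

A law that gives mass $1-\eta$ to at most $N$ points can be generated from $\ell$ fair bits to within $\eta+N2^{-\ell}$, by rounding its probabilities. So the encoder can be implemented to within $o(1)$ using

$$\ell=\lceil k(h_S+3n\epsilon)\rceil-m\le k(h_S-h_Z)^++4kn\epsilon+2\le kn(r+5\epsilon)+2$$

coins, where the last step is (7).

### C. Error and Equivocation Computation

The receivers use the Slepian–Wolf decoders, whose error under $P$ is $o(1)$. The second property of $F$ gives $I(F;\mathbf B,\mathbf Z)=o(k)$ under $P$. Hence

$$H(W_2'|\mathbf Z,G')\ge H(\mathbf W_2|\mathbf Z,\mathbf G)-I(F;\mathbf B,\mathbf Z)-H(L_1,L_2)\ge kn(R_e-\delta)-o(k).$$

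Both conclusions carry over to the implemented code, whose law is within $o(1)$ of $P$.

### D. Removing the Seed

Move any coins in excess of $\lfloor knr\rfloor$ into the seed. This lowers the equivocation by at most $5kn\epsilon+3$.

Let $\eta=o(1)$ be the average error. The seeds with conditional error above $\sqrt\eta$ have probability at most $\sqrt\eta$, so they contribute $o(k)$ to the equivocation. Some seed therefore has error $o(1)$ and equivocation at least $kn(R_e-\delta)-o(k)$. Fix it. Lengths that are not multiples of $n$ are obtained by appending fixed input symbols. Letting $\epsilon\to0$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2, ACHIEVABILITY

From now on, absorb $X_1$ into $U$, and then $(U,S)$ into $V$. In this notation,

$$\begin{aligned}
a&=I(U;Z)-I(U;S), & b&=I(V;Y|U,S), & c&=I(V;Y|X_1,S),\\
d&=I(V;Y|S), & \lambda&=I(V;Z|U)-H(S|U), & \mu&=I(X_2;Z|V).
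\end{aligned}$$

Also $b\le c$ and $I(U;S)=I(U;S|X_1)$.

Let a triple satisfy (4) and (5). If $R_e+\lambda\le R_2$, put $R_j=\min\{R_2,b\}$ and $R_m=R_2-R_j$. Otherwise put $R_j=R_e+\lambda$ and $R_m=0$. In both cases these rates are non-negative, and

$$R_1+R_m\le a,\quad R_1+R_m+R_j\le d,\quad R_m+R_j\le c,\quad R_j\le b,\tag{8}$$

$$R_e\le R_j-\lambda,\qquad R_2\le R_m+R_j\le R_2+r-\mu.\tag{9}$$

We build a relaxed code and apply Theorem 1. The layering follows [7], [10], and the use of the state as a key follows [6].

### A. Code Generation

Fix $\gamma>0$. The indices $w_1,m,j$ are bit strings of lengths $\lfloor n(R-\gamma)^+\rfloor$, for $R=R_1,R_m,R_j$ respectively. The index $l$ takes $\lceil2^{n(I(U;S)+\gamma/2)}\rceil$ values. Typicality is as in [18], with parameters small compared with $\gamma$ and tighter at the encoder than at the decoders.

1. Draw $x_1^n(w_1)$ from $P_{X_1}^n$, and on each of these draw $u^n(w_1,m,l)$ from $P_{U|X_1}^n$.

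2. For each such $u^n$ and each $s^n$, draw $v^n(w_1,m,l,s^n,j)$ from $P_{V|U,S}^n$.

3. For each $s^n$, draw an independent uniform permutation $\pi_{s^n}$ of the strings $\omega=(m,j)$.

The seed consists of the codebook $G$ from steps 1 and 2, together with $\pi=(\pi_{s^n})$.

### B. Encoding

Let $\ell_2$ be the smaller of $\lfloor nR_2\rfloor$ and the length of $\omega$. Encoder 1 sends $x_1^n(W_1)$. Encoder 2 extends $W_2$ to the length of $\omega$ with private uniform bits $D'$, and sets

$$\Omega=(M,J)=\pi_{S^n}^{-1}(W_2,D').$$

Thus $\Omega$ is uniform and independent of $(W_1,S^n,G,\pi)$.

Let $l(w_1,m,s^n)$ be the first $l$ for which $u^n(w_1,m,l)$ is jointly typical with $s^n$, or 1 if there is none. This determines a codeword $V^n$ from $(W_1,\Omega,S^n)$. The encoder draws $X_2^n$ from $P_{X_2|V}^n$.

### C. Decoding

Receiver 1 looks for the unique $w_1$ such that some $u^n(w_1,m,l)$ is jointly typical with $Z^n$. Receiver 2 knows $S^n$. It looks for the unique $(w_1,m,j)$ whose codeword $v^n$, with $l=l(w_1,m,S^n)$, is jointly typical with $Y^n$.

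### D. Error Computation

By the covering and conditional typicality lemmas [18], the selected codewords, inputs and outputs are jointly typical with probability $1-o(1)$. The table gives the nominal exponents for false candidates. Its first three rows include a union over $l$.

| False candidate | Exponent of their number | Decay exponent of being typical |
|---|---|---|
| Receiver 1, wrong $w_1$ | $R_1+R_m+I(U;S)$ | $a+I(U;S)$ |
| Receiver 2, wrong $w_1$ | $R_1+R_m+R_j+I(U;S)$ | $d+I(U;S)$ |
| Receiver 2, right $w_1$, wrong $m$ | $R_m+R_j+I(U;S)$ | $c+I(U;S)$ |
| Receiver 2, only $j$ wrong | $R_j$ | $b$ |

For instance, the last entry of the second row is $H(U)+H(V|U,S)-H(V|Y)$. An index can be wrong only if it has positive length, and then its rate was lowered by $\gamma$. So (8) leaves a margin of $\gamma/2$ in every row that can occur, and $P_e\to0$.

### E. Equivocation Computation

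On typical realizations,

$$P(\Omega,S^n,Z^n|W_1,G)\le2^{-n(R_m+R_j+H(S)+H(Z|V)-\delta)}.$$

Given $(W_1,G)$, at most $2^{n(R_m+I(U;S)+H(Z|U)+\delta)}$ sequences $z^n$ are typical with some $u^n(W_1,m,l)$. Hence, with probability $1-o(1)$,

$$P(Z^n|W_1,G)\ge2^{-n(R_m+I(U;S)+H(Z|U)+2\delta)}.$$

Dividing and using (9), with probability $1-o(1)$,

$$P(\Omega,S^n|Z^n,W_1,G)\le2^{-n(R_j-\lambda-3\delta)}\le2^{-n(R_e-3\delta)}.$$

The first $p$ bits of $\pi_{s^n}(\omega)$ form a two-universal hash of $(\omega,s^n)$, and $\pi$ is independent of $(\Omega,S^n,Z^n,W_1,G)$. Take $p=\min\{\ell_2,\lfloor n(R_e-4\delta)^+\rfloor\}$. These bits belong to $W_2$, so Lemma 1 gives $H(W_2|Z^n,G,\pi)\ge p-o(n)$. Since $R_e\le R_2$, we have $p/n\to R_e$ as $n\to\infty$ and $\gamma\to0$.

Finally, $V^n$ is a function of $(W_1,\Omega,S^n,G)$, and $(X_2^n,Z^n)$ is generated from it memorylessly. Therefore

$$\begin{aligned}
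n\Theta&\le H(D')+nH(S)+I(X_2^n;Z^n|V^n)\\
&\le n(R_m+R_j-R_2+H(S)+\mu+\delta)\le n(H(S)+r+\delta),
\end{aligned}$$

by the typicality of $V^n$ and (9). Theorem 1 now applies. ∎

## APPENDIX C: PROOF OF THEOREM 2, CONVERSE

Take a long code with $\ell_0\le nr$ that satisfies (1). Let $E=(W_1,W_2,S^n)$, let $Q$ be an independent uniform time index, and let $X_1,X_2,S,Y,Z$ be the letters at time $Q$. Define

$$U'=(Q,W_1,Z^{Q-1},S_{Q+1}^n),\qquad U''=(U',Y_{Q+1}^n),\qquad V=(U'',E).$$

With either $U'$ or $U''$ in the role of $U$, the law has the form (3), $U$ determines $X_1$, and $V$ determines $(U,S)$. For any variable $K$, put

$$\phi(K)=H(S|K)-H(Z|K),\qquad\psi(K)=H(Y|K)-H(Z|K)=\phi(K)+H(Y|K,S).$$

We use the telescoping form of the Csiszár sum identity [4]:

$$H(A^n|K)-H(Z^n|K)=\sum_i\big[H(A_i|K,Z^{i-1},A_{i+1}^n)-H(Z_i|K,Z^{i-1},A_{i+1}^n)\big].\tag{10}$$

Since $Y_i$ determines $S_i$, it gives

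$$\begin{aligned}
nH(S)-H(Z^n|W_1)&=n\phi(U'),\\
H(Y^n|W_1)-H(Z^n|W_1)&=n\psi(U''),\\
H(Y^n|E)-H(Z^n|E)&=n\psi(V).
\end{aligned}\tag{11}$$

We select one auxiliary variable by the device of Lapidoth and Wang [11]. Let $U=U''$ if $\phi(U'')\ge\phi(U')$, and $U=U'$ otherwise. Since $H(Y|U',S)\ge H(Y|U'',S)$, in both cases

$$\phi(U)\ge\phi(U'),\qquad\psi(U)\ge\psi(U'').\tag{12}$$

The definitions give

$$\begin{aligned}
a&=H(Z)-H(S)+\phi(U), & a+b&=H(Z)-H(S)+\psi(U)-H(Y|V),\\
b-\lambda&=\psi(U)-\psi(V), & d-\lambda&=H(Y|S)+\phi(U)-\psi(V),\\
\lambda+\mu&=-\phi(U)-H(Z|X_1,X_2,S), & \mu&=H(Z|V)-H(Z|X_1,X_2,S).
\end{aligned}$$

By the chain rule, $H(Y^n|E)\ge nH(Y|V)$ and $H(Z^n|E)\ge nH(Z|V)$. Below we use (11) and (12) freely and omit additive terms $n\delta$.

### A. Rate Bounds

Fano's inequality gives

$$nR_1\le H(Z^n)-H(Z^n|W_1)\le na,\tag{13}$$

$$nR_2\le H(Y^n|W_1,S^n)-H(Y^n|E)\le nc,\tag{14}$$

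$$n(R_1+R_2)\le H(Y^n|S^n)-H(Y^n|E)\le nd.\tag{15}$$

Note that $H(Y^n|W_1,S^n)=H(Y^n|W_1)-nH(S)$. Adding the first inequalities of (13) and (14),

$$n(R_1+R_2)\le H(Z^n)-nH(S)+n\psi(U'')-H(Y^n|E)\le n(a+b).$$

### B. Equivocation and Randomness Bounds

Clearly $nR_e\le nR_2$. Since receiver 1 decodes $W_1$,

$$n(R_e-R_2)\le-I(W_2;Z^n|W_1)\le H(Z^n|E)+nH(S)-H(Z^n|W_1).\tag{16}$$

Adding (16) to the first inequality of (14), and then to that of (15), gives

$$nR_e\le n[\psi(U'')-\psi(V)]\le n(b-\lambda),$$

$$n(R_1+R_e)\le n[H(Y|S)+\phi(U')-\psi(V)]\le n(d-\lambda).$$

The inputs are functions of $(E,D)$, so

$$nH(Z|V)\le H(Z^n|E)\le nr+nH(Z|X_1,X_2,S).$$

This shows $\mu\le r$. Substituting it in (16) gives $n(R_e-R_2)\le n(r-\lambda-\mu)$. Thus (4) and (5) hold up to $\delta$.

### C. Cardinalities

The six quantities depend only on $P_{X_1,X_2,S}$ and on $H(S|U)$, $H(Y|U)$, $H(Z|U)$, $H(Y|V)$, $H(Z|V)$. For each $x_1$, Carathéodory's theorem preserves $P_{X_2,S|X_1=x_1}$ and these five averages with at most $|\mathcal X_2||\mathcal S|+5$ values of $U$. For each $(u,s)$, it then preserves the conditional law of $X_2$ and the last two averages with at most $|\mathcal X_2|+2$ values of $V$. The resulting set of distributions is compact, so we may let $\epsilon\to0$. ∎

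*Proof of Corollary 2:* Achievability carries over from Model II. The converse used Model II only in (15), where it needs $H(W_1|Y^n)\le n\delta$. This is automatic if $R_1=0$. In the less noisy case, (10) gives

$$I(W_1;Y^n|S^n)-I(W_1;Z^n|S^n)=\sum_i[I(W_1;Y_i|K_i)-I(W_1;Z_i|K_i)]\ge0,$$

where $K_i=(S^n,Z^{i-1},Y_{i+1}^n)$. Hence $H(W_1|Y^n)\le H(W_1|Z^n)\le n\delta$. ∎

## APPENDIX D: PROOF OF THEOREM 3

### A. Proof of (a)

For any code, consider the letters at a uniformly random time. Then $X_1$ is independent of $S$, and

$$n\Theta=H(Z^n|W_1,W_2)-nH(Z|X_1,X_2,S)\le nI(X_2,S;Z|X_1)\le n(H(S)+\rho).$$

Theorem 1 gives $\mathcal C(\infty)\subseteq\mathcal C(\rho)$.

### B. Proof of (b)

We construct a cognitive link that forces the input law to be close to a prescribed one. Write $T=(X_2,S)$, and let $\mathcal P$ be the set of laws of $T$ with marginal $P_S$. Since $r<\rho$, there are a symbol $x^*$ and a full-support $P\in\mathcal P$ such that, with $X_1=x^*$,

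$$I(T;Z)-H(S)>r.\tag{17}$$

Let $w(z|t)$ be the primary link at $x^*$, and put $\beta(t)=\sum_zw(z|t)\log P(t|z)\le0$. For $P'\in\mathcal P$,

$$H_{P'}(T|Z)+\mathbb E_{P'}\beta(T)=-\mathbb E_{P'}\log\frac{P'(T|Z)}{P(T|Z)}\le0.\tag{18}$$

Equality requires $P'(t)/P(t)=P'(z)/P(z)$ whenever $w(z|t)>0$. By connectedness this ratio is constant, so $P$ is the unique maximizer of (18).

For an integer $N$, define

$$m(t)=\lceil N2^{\beta(t)}\rceil,\qquad\Phi_N(P')=H_{P'}(T|Z)+\mathbb E_{P'}\log m(T),\qquad C^*=\max_{\mathcal P}\Phi_N.$$

As $N\to\infty$, the function $\Phi_N-\log N$ converges uniformly to the left side of (18). Fix $N$ so large that $C^*>H(S)$ and every maximizer of $\Phi_N$ has full support and satisfies (17).

Give transmitter 2 an extra input $J\in\{1,\dots,N\}$, and let

$$Y=\begin{cases}(T,\min\{J,m(T)\}),&X_1=x^*,\\ S,&X_1\ne x^*.\end{cases}$$

Receiver 2 is informed, so (4) and (5) describe the triples with $R_1=0$ in both models.

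*With unlimited coins.* Take $U=X_1=x^*$, let the law of $T$ be a maximizer, let $J$ be uniform on $\{1,\dots,m(T)\}$, and let $V=Y$. Then $a=\mu=0$, $b=c=d=H(Y)-H(S)$ and $\lambda=I(T;Z)-H(S)>0$. Since $b-\lambda=C^*$, we get $C_s(\infty)\ge C^*$.

*With coin rate $r$.* Suppose $(0,R,R)$ satisfies (4) and (5) with $R\ge C^*$. Then

$$C^*\le b-\lambda=I(V;Y|U)-I(V;Z|U)\le H(Y|U,Z)\le H(Y|X_1,Z).$$

Given $X_1=x^*$, the law of $T$ lies in $\mathcal P$, and the conditional entropy of $Y$ given $Z$ is at most $\Phi_N\le C^*$. Given any other symbol, it is at most $H(S)<C^*$. Hence $X_1=x^*$ almost surely, the law of $T$ is a maximizer, and $I(U;Y|Z)=0$. In particular, $I(U;T|Z)=0$.

We also have $I(U;Z|T)=0$. So $P_{U|T=t}=P_{U|Z=z}$ whenever $w(z|t)>0$, and connectedness makes $U$ independent of $T$. With $R_e=R_2$, (5) now gives

$$r\ge\lambda+\mu=H(Z|U)-H(S|U)-H(Z|T)=I(T;Z)-H(S).$$

This contradicts (17). Therefore $C_s(r)<C^*\le C_s(\infty)$.

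### C. Proof of (c)

The strong functional representation lemma [19] states the following. For finite random variables $(A,A')$, there is a finite $G$ independent of $A$ such that $A'$ is a function of $(A,G)$ and $I(A;G|A')\le\log(I(A;A')+1)+4$.

Given any code, apply this to $A=(W_1,W_2,S^n)$ and $A'=Z^n$. Form a relaxed code with seed $G$, in which encoder 2 computes $Z^n$ from $(A,G)$ and draws its input from the original conditional law given $(A,Z^n)$. Since the primary link is noiseless, receiver 1 observes exactly this $Z^n$.

The joint law of messages, state, inputs and outputs is unchanged, and so is $P_e$. The equivocation falls by at most $I(A;G|Z^n)=O(\log n)$. Finally, $n\Theta=H(Z^n|W_1,W_2,G)\le nH(S)$, so Theorem 1 applies with $r=0$. ∎

## REFERENCES

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

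[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, pp. 1355–1387, 1975.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 339–348, 1978.

[5] Y. Chen and A. J. H. Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, pp. 395–402, 2008.

[6] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," arXiv:1001.2327.

[7] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743.

[8] A. Somekh-Baruch, S. Shamai, and S. Verdú, "Cognitive interference channels with state information," in *Proc. IEEE ISIT*, 2008, pp. 1353–1357.

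[9] Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai, and S. Verdú, "Capacity of cognitive interference channels with and without secrecy," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[10] R. Duan and Y. Liang, "Bounds and capacity theorems for cognitive interference channels with state," arXiv:1207.0016.

[11] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144.

[12] H. G. Bafghi and B. Seyfe, "On the secrecy of the cognitive interference channel with channel state," arXiv:1208.4469.

[13] H. G. Bafghi, B. Seyfe, M. Mirmohseni, and M. R. Aref, "On the secrecy of the cognitive interference channel with partial channel states," arXiv:1511.07168.

[14] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," arXiv:1202.5529.

[15] S. Watanabe and Y. Oohama, "Cognitive interference channels with confidential messages under randomness constraint," arXiv:1204.5663.

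[16] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

[17] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.
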